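# The Value of Half a Price Step in Dynamic Auctions with Singleton Demand Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**

If bidders have integer gross substitutes valuations and report one demanded bundle per round, half-integer prices suffice for an efficient and incentive compatible auction. We ask what integer prices can achieve. With $m$ goods and at least two bidders, a deterministic auction with integer prices in which sincere bidding is an ex post equilibrium, however ties are broken, guarantees at most a fraction $O(\log^5 m/m)$ of the efficient surplus. A fraction $1/m$ is attainable up to an additive constant. The same bounds hold with prescribed tie-breaking, or with reports of entire demand sets, if valuations are real or prices are multiples of an integer $k\ge5$. The auction must end, but its length, price path and payments are unrestricted. With real valuations, a randomized auction with a deadline still loses a constant fraction with two goods and two bidders. Without a deadline, one that ends almost surely can be exactly incentive compatible in expectation and lose arbitrarily little.

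JEL Classification: C61; C72; D44; D47; D82

Keywords: Dynamic Auction, Singleton Demand Reports, Price Grid, Gross Substitutes, Ex Post Equilibrium, Trading Networks

## 1 Introduction

Since Kelso and Crawford (1982) and Demange, Gale and Sotomayor (1986), markets for indivisible substitutes have been cleared by quoting prices and listening to demand. Ausubel (2006) found payments that make sincere answers an equilibrium of such a process, and Fujishige and Yang (2025) did so for all unimodular demand types. These exact auctions assume integer valuations and ask for entire demand sets. Milgrom and Strulovici (2009) pointed out that bidders in practice name a single bundle. Drexl and Kleiner (2015) met this objection by also quoting the midpoint of each contemplated unit price step. One demanded bundle at the midpoint reveals the change in indirect utility along the step, whichever bundle the bidder picks.

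Their auction thus uses prices twice as fine as the valuations. This paper asks how much the extra half step is worth. One might expect that giving it up costs a rounding error, and this is true if incentives are ignored. We show that, if sincere bidding has to remain an equilibrium, it costs almost the entire surplus in the worst case.

Consider $m$ goods and two or more bidders with integer gross substitutes valuations. Take any deterministic auction that quotes integer prices, collects singleton reports, ends under sincere bidding, and makes every way of bidding sincerely an ex post equilibrium. Then there are economies with arbitrarily large stakes in which it realizes only a fraction $O(\log^5m/m)$ of the efficient surplus. A simple clock that sells to one bidder attains $1/m$, so the bound is tight up to the logarithmic factor (Theorem 2).

The conclusion does not rest on tie-breaking alone. If prices move in steps of five or more, or if valuations are real, it holds even when the designer prescribes how ties are broken or sees entire demand sets. Drexl and Kleiner (2015, footnote 1) observe that earlier approximate auctions fail either on incentives or on accuracy. For real gross substitutes valuations, every deterministic auction that always ends must give up either exact incentives or approximate efficiency.

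The proof has two parts. First, incentive compatibility forces the final outcome to be, up to a bounded error, a purchase at *linear* prices determined by the other bidders. Second, and this is the main work, any deterministic rule with such prices loses a factor of nearly $m$, already with two bidders (Theorem 1). We then turn to randomized auctions. With two goods and two bidders they cannot guarantee more than $8/9$ if they keep integer prices, or if valuations are real and there is a deadline (Theorem 3). With real prices and no deadline, the loss can be made arbitrarily small (Theorem 4).

The work closest to the first part is Dobzinski (2016). He shows that the menus of a mechanism that is truthful for general valuations are minima of affine functions, whose number is bounded by the number of demand queries. In our regimes a single price vector describes the choices of a bidder, whatever the number of rounds. Known limits on approximation restrict the number of value queries (Dobzinski 2011), or restrict communication and require dominant strategies (Dobzinski, Ron and Vondrák 2022, Qiu 2026). The impossibility theorem of Gul and Stacchetti (2000) concerns exact Vickrey outcomes along an ascending price path. We impose no such restrictions, and limit instead the precision of prices relative to values. Discrete bids for a single object are studied by Blumrosen, Nisan and Segal (2007), and discrete prices for unit-demand bidders by Tierney and Zhou (2024). We know of no earlier bound like Theorem 1 or Theorem 2.

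### Illustration: Squares and Diagonals

Let one bidder have additive values $(\theta_1,\theta_2)$ for two goods. Her rival wants just one good, does not care which, and values it highly. Efficiency gives the additive bidder the good she prefers, so her allocation should change along the diagonal $\theta_1=\theta_2$.

Her sincere reports only compare each $\theta_g$ with quoted prices. They locate her type in a small square, and the auctioneer must replace the diagonal by a staircase. Along a step of the staircase she would have to be indifferent between the two outcomes. But her preference between them depends on $\theta_1-\theta_2$, which varies along the step. Hence whether she wins a good can depend only on her value for that good, and she faces linear prices.

Now suppose that some bid of hers wins good $g$ whenever its price is low, and also steers her rival towards $g$. Then her price for $g$ must be high. That price cannot depend on her bid, so it stays high when she bids differently. We will show that a rival who consumes one good can in this way be made to block very many.

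Section 2 describes the model. Section 3 derives linear prices and Section 4 bounds their efficiency. Section 5 treats randomization, Section 6 gives applications, and Section 7 concludes.

## 2 Economy and Auctions

There is a set $G$ of $m\ge2$ goods, one unit of each, and a set $N$ of at least two bidders with quasi-linear utility. Valuations $v_i:2^G\to\mathbb R_+$ are non-decreasing, vanish at $\emptyset$, and satisfy gross substitutes. In particular they are submodular (Gul and Stacchetti 1999). We write $p(S)=\sum_{g\in S}p_g$. The efficient surplus is $\mathrm{OPT}$, and the realized sum of values is $W$.

The negative results need only the following valuations. A *block valuation* consists of a partition of $G$ into *blocks* and values $a_g\ge0$, with
$$v(S)=\sum_{\text{blocks }B}\ \max_{g\in S\cap B}a_g,$$
where an empty maximum is zero. It is a sum of unit-demand valuations on disjoint sets, so it satisfies gross substitutes. A good is *solitary* if it forms a block by itself. In an additive valuation all goods are solitary.

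In each round of an *auction*, every bidder is quoted a price vector, possibly a personal one, and reports a bundle or a set of bundles. The reports so far determine the next prices and any further information given to the bidders, or else end the auction with an allocation and payments. Play that never ends has payoff $-\infty$, and participation is mandatory. A strategy is *sincere* if it always reports a demanded bundle or, where sets are reported, the demand set. Auctions are deterministic until Section 5.

We study three regimes.

* **(A)** Valuations and prices are integers, and reports are single bundles. Every sincere strategy is *admissible*.
* **(B)** Valuations are integers and prices are multiples of an integer $k\ge5$. Reports are of either kind. The designer selects one sincere strategy for each bidder and valuation, and only this strategy is admissible.
* **(C)** Valuations and prices are real. Reports and admissible strategies are as in (B).

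**Definition 1.** *An auction is* incentive compatible *if, for every valuation profile, every profile of admissible strategies ends the auction and is a Nash equilibrium. Its* guarantee *is*
$$\lim_{K\to\infty}\ \inf\{W/\mathrm{OPT}\ :\ \mathrm{OPT}\ge K\},$$
*where the infimum runs over valuation profiles and admissible strategies.*

The guarantee ignores bounded losses, so rounding errors alone do not lower it.

**Remark 1.** With half-integer prices in (A), full efficiency is possible. Here is a direct check, which simulates value queries as in Blumrosen and Nisan (2009). Raise a common price until the bidder reports $\emptyset$, say at $z_0$. All her marginal values are then at most $z_0$. Now quote $-1$ on $S$, a half-integer $z$ on $g\notin S$, and $z_0+1$ elsewhere. Her report contains $g$ exactly if $v_i(S\cup\{g\})-v_i(S)>z$. So the auctioneer can learn all valuations and impose the Vickrey outcome.

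With integer $z$, the same questions determine each marginal value within one unit. This gives guarantee $1$ if incentives are ignored. With integer prices and entire demand sets, Ausubel's (2006) auction is efficient and incentive compatible.

## 3 Incentive Compatibility and Linear Prices

Fix an incentive compatible auction, a bidder, and valuations and admissible strategies for the others. Let $\mathcal M$ be the set of bundles she obtains with strategies that are admissible for some valuation. Two such strategies that yield the same bundle $S$ yield the same payment $\mu(S)$, because each is a best response. With valuation $v$ she obtains a maximizer of $v(S)-\mu(S)$ over $\mathcal M$. If additive valuations $\theta,\theta'$ obtain bundles with characteristic vectors $x,x'$, it follows that
$$\langle\theta-\theta',x-x'\rangle\ge0.\tag{1}$$

**Lemma 1.** *In each regime there is a set $\Theta\subseteq\mathbb R_+$ that meets every interval $[s,s+2]$, $s\ge0$, and an admissible strategy for each additive valuation $\theta\in\Theta^G$, such that the resulting $x_h(\theta)$ depends only on $\theta_h$, for every good $h$.*

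*Proof.* We show that changing $\theta_g$ does not change $x_h$ for $h\ne g$.

(A) Let $\Theta=\mathbb Z_+$, and let $\sigma_\theta$ report the goods whose price is at most their value under $\theta$. Prices are integers, so $\sigma_\theta$ is sincere for every valuation $\theta+\mathbf 1_S$. Hence $\sigma_\theta$ and $\sigma_{\theta+\mathbf 1_g}$ are both sincere for $\theta+\mathbf 1_g$ and for $\theta+\mathbf 1_g+\mathbf 1_h$. Each of these two valuations is therefore indifferent between the two outcomes. Subtracting the two equations gives $x_h(\theta)=x_h(\theta+\mathbf 1_g)$.

(B) Let $\Theta$ consist of the positive integers not divisible by $k$. The multiples of $k$ cut $\Theta^G$ into cells on which reports, and hence outcomes, are constant. Take two cells adjacent in direction $g$, with bundles $x$ and $x'$. For either sign we can pick one type in each so that $\theta'-\theta=2\cdot\mathbf 1_g\pm(k-2)\mathbf 1_h$. By (1), $|x'_h-x_h|\le2/(k-2)<1$.

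(C) There are countably many histories. Let $\Theta$ consist of the positive numbers that are never quoted as a price. A type in $\Theta^G$ sees finitely many price vectors and has a unique demanded bundle at each. So all nearby additive types have the same outcome, and $u(\theta)=\max_{S\in\mathcal M}\{\theta(S)-\mu(S)\}$ is affine near every point of $\Theta^G$.

Suppose that $\theta,\theta'\in\Theta^G$ differ only in that $\theta_g<\theta'_g$, and that their bundles $S,S'$ differ at $h$. For all $\eta$ in a neighborhood $O$ of $\theta_{-g}$, bundle $S$ is optimal at $(\theta_g,\eta)$ and $S'$ is optimal at $(\theta'_g,\eta)$. If $S$ and $S'$ agreed on $g$, they would be tied throughout $O$, which is impossible. By (1), $g\in S'\setminus S$.

Thus on $O$, the best bundle without $g$ is $S$ and the best bundle with $g$ is $S'$. They tie when $g$ has a value $z(\eta)\in[\theta_g,\theta'_g]$ that is a non-constant affine function of $\eta$. For almost every $\eta\in O$ we have $(z(\eta),\eta)\in\Theta^G$. But $u$ has a kink there, a contradiction. □

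**Proposition 1.** *There is $p\in[0,\infty]^G$ such that, for every valuation $v$ and every admissible strategy for $v$, the bundle $S$ obtained satisfies $p(S)<\infty$ and*
$$v(S)-p(S)\ge v(T)-p(T)-8m\quad\text{for all }T\subseteq G.$$

*Proof.* By Lemma 1 and (1), the values in $\Theta$ that win $g$ form an upper set of $\Theta$. Let $F$ be the set of goods won with all values, and put $p_g=0$ on $F$. Otherwise let $p_g$ be the infimum of the winning values, with $\inf\emptyset=\infty$.

Every $T\supseteq F$ with $p(T)<\infty$ is obtained by some type in $\Theta^G$. A good $g\notin F$ with $p_g<\infty$ has a losing and a winning value within $3$ of $p_g$. Comparing types that differ only in these values shows that adding $g$ to such a $T$ raises $\mu$ by an amount within $3$ of $p_g$. Hence
$$|\mu(T)-\mu(F)-p(T)|\le3m\quad\text{if }T\supseteq F\text{ and }p(T)<\infty.\tag{2}$$

Let $S\in\mathcal M$. If $g\in S$, a type with sufficiently large $\theta_g$ prefers $S$ to all bundles without $g$. So $p(S)<\infty$. Some type with values at most $2$ on $F$ obtains $S\cup F$, which gives $\mu(S)\ge\mu(S\cup F)-2m\ge\mu(F)+p(S)-5m$. If $v$ obtains $S$ and $p(T)<\infty$, then
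$$v(S)-\mu(S)\ge v(T\cup F)-\mu(T\cup F)\ge v(T)-\mu(F)-p(T)-3m.$$
The last two estimates give the claim. □

The error disappears when we scale up the stakes.

**Definition 2.** *A* linear-price rule *for two bidders assigns to each bidder $i$ and block valuation $v$ a vector $\pi^i(v)\in[0,\infty]^G$, the prices she imposes on the other bidder. To each pair of block valuations it assigns disjoint bundles, each demanded at the prices imposed on its recipient. The rule has* ratio $R$ *if always $\mathrm{OPT}\le R\,W$.*

**Proposition 2.** *If an incentive compatible auction in one of the three regimes has guarantee $\alpha>0$, there is a linear-price rule with ratio $1/\alpha$.*

*Proof.* Give all but two bidders the zero valuation, and fix one admissible strategy for each bidder and valuation. For a block valuation $v$ and $K\in\mathbb N$, let $v^K$ have the same blocks and values $\lfloor Ka_g\rfloor$. Let $p^{i,K}(v)$ be the vector of Proposition 1 for the other bidder when $i$ has valuation $v^K$.

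Along a fixed free ultrafilter on $\mathbb N$, let $\pi^i(v)$ be the limit of $p^{i,K}(v)/K$ in the compact space $[0,\infty]^G$. Let the allocation at $(v_1,v_2)$ be the limit of the allocations at $(v_1^K,v_2^K)$. Dividing Proposition 1 by $K$ shows that a bidder with valuation $v$, limit prices $\pi$ and limit bundle $S$ satisfies $v(S)+\pi(T)\ge v(T)+\pi(S)$ for all $T$. Taking $T=\emptyset$ gives $\pi(S)<\infty$, so $S$ is demanded. If $\mathrm{OPT}>0$, the scaled surplus tends to infinity, and therefore $W\ge\alpha\,\mathrm{OPT}$. □

## 4 The Cost of Linear Prices

Fix a linear-price rule with ratio $R$. Since we seek a lower bound on $R$, we may assume $1\le R\le m$. We omit the superscript of $\pi$ when the bidder is clear. Two facts are used throughout. A bidder never buys a good priced above its value, and she always buys a solitary good priced below its value.

### Price Floors

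For $s>0$ let
$$\varphi^i_g(s)=\inf\{\pi^i_g(v): g\text{ is solitary in }v\text{ with value at least }s\}.$$
This function is non-decreasing, so it has at most countably many discontinuities.

**Lemma 2.** *(i) If $\varphi^i_g(s)<t$, then $\varphi^{3-i}_g(t)\ge s$. (ii) $s/R\le\varphi^i_g(s)\le Rs$.*

*Proof.* (i) Choose $v$ as in the definition with $\pi^i_g(v)<t$. If $g$ is solitary with value at least $t$ in the other bidder's valuation $w$, she buys $g$. Then $i$ does not, so $\pi^{3-i}_g(w)\ge s$.

(ii) Let $i$ value only $g$, at $s$. If she imposed a price above $Rs$, the other bidder could value only $g$, at a number between $Rs$ and that price. This would give $W\le s$ and $\mathrm{OPT}>Rs$. The lower bound follows from the upper bound and (i). □

Choose the integer $d$ with $m/4<2^d\le m/2$ and put $n=2^d$. We use *levels* $0,\dots,d$, which the two bidders own alternately. The bidder who does not own a level is its *rival*. We write $\varphi^{(j)}_g$ for the floor of the owner of level $j$.

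**Lemma 3.** *One can choose the owner of level $0$, a set $H$ of $n$ goods, and positive numbers $a_j(g)$ for $0\le j\le d+1$ and $b_j(g),s_j(g)$ for $0\le j\le d$, such that for all $g,h\in H$ and $j\le d$:*

*(a) $s_j(g)<a_j(g)$, $\ b_j(g)<\varphi^{(j)}_g(s_j(g))$, and $a_{j+1}(g)<2b_j(g)$;*

*(b) $a_j(g)<b_{j+1}(g)$ if $j<d$;*

*(c) $a_j(g)/R<a_{j+1}(g)<2R\,a_j(g)$;*

*(d) $a_0(g)<2\min\{a_0(h),b_0(h)\}$.*

*Proof.* Let $a$ be a common continuity point of all floors. By Lemma 2(i), each good has $\varphi^i_g(a)\ge a$ for some $i$. One bidder has this property on a set $H$ of $n$ goods. Let her own level $0$.

Fix $g\in H$, drop it from the notation, and set $a_0=a$. Given $a_j$, put $y_j=\varphi^{(j)}(a_j)$ and choose $a_{j+1}\in(y_j,2y_j)$ at which both floors are continuous. Lemma 2(ii) gives (c). By continuity, $\varphi^{(j)}(s)<a_{j+1}$ for some $s>a_j$. Lemma 2(i) then gives $y_{j+1}>a_j$ for $j<d$.

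We can therefore choose $b_j$ strictly between $\max\{a_{j-1},a_{j+1}/2\}$ and $y_j$, where $a_{-1}=0$. Continuity at $a_j$ provides $s_j$. This proves (a) and (b). Finally $2b_0>a_1>y_0\ge a$, which gives (d). □

Let $\mathcal P$ be a family of disjoint non-empty subsets of $H$, and let $L\subseteq H$ be disjoint from them. The *test valuation* $w_j(\mathcal P,L)$ of the rival of level $j$ has the members of $\mathcal P$ as blocks, with values $a_{j+1}$. The goods in $L$ are solitary with values $b_j$. All other goods are solitary with value zero. The *$j$-surplus* of $g$ against a valuation $w$ of the rival is $a_j(g)-\pi_g(w)$.

The inequalities of Lemma 3 survive small changes in the numbers $a_j(g)$. There are finitely many test valuations at level $j$, and they do not involve $a_0,\dots,a_j$. By perturbing $a_d,a_{d-1},\dots,a_0$ in this order, we may assume that no two goods have the same finite $j$-surplus against a test valuation of level $j$.

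A *$j$-class* is a non-empty set of the form $\{g\in H:2^\ell\le a_{j+1}(g)<2^{\ell+1}\}$ with $\ell\in\mathbb Z$. By (c) and (d), the number of $j$-classes is at most
$$q=(d+1)\log_2(2R^2)+3.$$

### Guarding Goods

**Definition 3.** *A good $g\in Y\subseteq H$ is* $j$-exposed in $Y$ *if the rival of level $j$ has a block valuation $w$ with two properties: $g$ is solitary in $w$ with value $b_j(g)$, and the $j$-surplus of $g$ against $w$ is positive and exceeds that of every other good in $Y$. A set is* $j$-guarded *if each of its goods is $j$-exposed in it.*

A good that is exposed in $Y$ is exposed in every subset of $Y$ that contains it. Hence the goods exposed in $Y$ form a guarded set, and subsets of guarded sets are guarded.

**Lemma 4.** *Let $P$ be $j$-guarded. If the valuation $v$ of the owner of level $j$ has $P$ as a block with values $a_j$, then $\pi_g(v)\ge b_j(g)$ for all $g\in P$. Moreover, a $0$-guarded set has at most $2R$ elements.*

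*Proof.* Let $w$ expose $g$ in $P$. Against $w$, every bundle demanded by the owner contains $g$. So the rival does not buy $g$, and $\pi_g(v)\ge b_j(g)$.

For $j=0$, let the owner value nothing outside $P$. Let the rival be additive, with values just below $b_0$ on $P$ and zero elsewhere. The rival obtains no value, so in the limit $\sum_{g\in P}b_0(g)\le R\max_{g\in P}a_0(g)$. Now apply (d). □

The next lemma is the inductive step. The rival uses sets guarded at level $j+1$ to steer the owner of level $j$, and the rule can prevent this on only a few goods.

**Lemma 5.** *Let $Z$ be a $j$-class. Let $\mathcal P$ be a family of disjoint non-empty $(j+1)$-guarded subsets of $Z$ with union $P$, where $\mathcal P=\emptyset$ if $j=d$. There is a set $E=E_j(Z,\mathcal P)$ with $|E|\le4R|\mathcal P|$ and the following property. If $P\subseteq Y\subseteq Z$ and no good of $Y\setminus P$ is $j$-exposed in $Y$, then $Y\setminus P\subseteq E$.*

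*Proof.* Start with $L=Z\setminus P$. While some good in $L$ has positive $j$-surplus against $w_j(\mathcal P,L)$, delete from $L$ the good with the largest one. Let $E$ be the set that remains. It does not depend on $Y$.

Suppose $Y\setminus P\not\subseteq E$. Let $g$ be the first good of $Y\setminus P$ to be deleted, and let $w$ be the test valuation at that moment. Then $L\supseteq Y\setminus P$, so the surplus of $g$ is positive and exceeds that of the other goods in $Y\setminus P$. The rival of level $j$ owns level $j+1$. By Lemma 4 and (b), $\pi_h(w)\ge b_{j+1}(h)>a_j(h)$ for $h\in P$. So $g$ is $j$-exposed in $Y$. This proves the stated property.

To bound $|E|$, let the rival have valuation $w_j(\mathcal P,E)$. Let the owner be additive, with values $s_j$ on $E$ and zero elsewhere. On $E$ the owner faces prices of at least $a_j>s_j$, so she obtains no value. By (a), the rival faces prices above $b_j$ on $E$, so she obtains value only from $\mathcal P$. If $Z$ has exponent $\ell$, then $W\le|\mathcal P|2^{\ell+1}$. On the other hand, (a) gives $\mathrm{OPT}\ge\sum_{g\in E}b_j(g)\ge|E|2^{\ell-1}$. □

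Taking $\mathcal P=\emptyset$ shows that single goods are guarded at every level.

### Counting Labelings

We now merge guarded sets along a binary tree and discard the goods that are not exposed. Lemma 5 says that the survivors confine the discarded goods to short lists. If $R$ were small, these lists would describe every arrangement of $H$ in the tree, and there are too many arrangements for that.

**Lemma 6.** $n\le128\,Rq^2(d+1)$.

*Proof.* Let $\lambda:H\to\{0,1\}^d$ be a bijection. For a binary word $\omega$, let $H_\omega$ be the set of goods whose label starts with $\omega$. We define $H=A_d\supseteq\dots\supseteq A_0$ as follows. Given $A_{j+1}$, consider for each word $\omega$ of length $j$ and each $j$-class $Z$ the set
$$Y=A_{j+1}\cap H_\omega\cap Z,$$
and put into $A_j$ the goods that are $j$-exposed in $Y$. Each set $P=A_j\cap H_\omega\cap Z$ is then $j$-guarded. This holds also for $j=d$, where $P$ has at most one element.

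Put $M=8Rq^2$. By Lemma 4, $|A_0|\le2Rq\le M$.

For $j<d$, split $P$ by the next bit of the label and by $(j+1)$-class. This gives a family $\mathcal P$ of at most $2q$ non-empty sets. Each is $(j+1)$-guarded, because $A_j\subseteq A_{j+1}$. By Lemma 5, $Y\setminus P\subseteq E_j(Z,\mathcal P)$, a set of at most $8Rq$ goods.

The family $\mathcal P$ is determined by $\omega$, $Z$ and the partial labeling $\lambda|_{A_j}$. Take the union of the sets $E_j(Z,\mathcal P)$ over the $j$-classes. We obtain for each label a list of at most $M$ goods, determined by $\lambda|_{A_j}$. If a good of $A_{j+1}\setminus A_j$ carries that label, it is on the list.

Let $z=4e/n$, and give a partial labeling of $t$ goods the weight $z^t$. Let $\Lambda_j$ be the total weight of the distinct partial labelings that occur as $\lambda|_{A_j}$ for some $\lambda$. To pass from level $j$ to level $j+1$, each of the $n$ labels is given either to no new good or to a good on its list. Hence
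$$\Lambda_{j+1}\le(1+Mz)^n\Lambda_j\le e^{4eM}\Lambda_j.$$
There are at most $2^n$ choices of $A_0$, each with at most $n^{|A_0|}$ labelings. So $\Lambda_0\le2^n(4e)^M\le2^ne^{4eM}$. Finally, every bijection occurs at level $d$, so $\Lambda_d=n!\,z^n\ge4^n$.

Together these give $2^n\le e^{4eM(d+1)}$. Since $4e/\ln2<16$, we get $n\le16M(d+1)$. □

We have $m<4n$, $d+1\le\log_2m$ and $q\le6\log_2^2m$. This proves:

**Theorem 1.** *There is an absolute constant $C$ such that every linear-price rule for two bidders and $m\ge2$ goods has ratio at least $m/(C\log_2^5m)$.*

### The Optimal Guarantee

The following clock nearly matches this bound. Its step is $k$ in regime (B), and we set $k=1$ otherwise.

**Algorithm 1** Single-winner clock

1. All bidders are active. They take turns in a fixed cyclic order and observe only prices.
2. In round $t=1,2,\dots$, every good has price $kt$. If the bidder whose turn it is reports $\emptyset$, she becomes permanently inactive.
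3. Stop when one active bidder is left. She buys the bundle reported at her most recent turn, at the prices of that turn. If she has had no turn, she receives $G$ for free.

**Theorem 2.** *Let there be $m\ge2$ goods and at least two bidders. In each of the regimes (A), (B) and (C), every deterministic incentive compatible auction has guarantee at most $C\log_2^5m/m$. Algorithm 1 is incentive compatible and has guarantee at least $1/m$.*

*Proof.* The first statement combines Proposition 2 and Theorem 1.

In Algorithm 1, sincere bidders eventually exit. Fix sincere strategies for everyone but $i$. While $i$ stays active, the exit rounds of the others do not depend on her reports. Let $t$ be her last turn before the last of these exits, with $t=0$ if there is none. If $t=0$, she has no influence. Otherwise her options are exactly the bundles at price $kt$ per good. Sincere bidding selects a best one: if $\emptyset$ is demanded at an earlier turn, it is also demanded at the higher price $kt$.

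Let $\beta_j=\max_gv_j(\{g\})$, and let $i$ win $S$. Then $S$ is non-empty and demanded at price $kt$ per good, so $v_i(S)\ge\max\{kt,\beta_i\}$. Every other bidder has $\beta_j\le k(t+|N|)$. By submodularity, $\mathrm{OPT}\le m\max_j\beta_j$. Therefore $W\ge\mathrm{OPT}/m-k|N|$. □

## 5 Randomization

A *randomized auction* draws a seed, which bidders need not observe, and runs a deterministic auction. Definition 1 now refers to expected payoffs and expected surplus. Under admissible strategies, the auction must end almost surely and payments must be integrable. The auction has a *deadline* if its number of rounds is bounded over all seeds and reports.

### Integer Prices and Deadlines

**Lemma 7.** *Let $m=2$. Lemma 1 holds for the expected bundle $\bar x(\theta)$ of a randomized incentive compatible auction in regime (A), and in regime (C) if there is a deadline.*

*Proof.* The proof for (A) applies to expectations without change.

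In (C), fix the strategies of the others. For each seed, the bidder can face at most $J$ price vectors over all her reports, where $J$ depends only on the deadline. Only countably many numbers are a coordinate of one of these vectors with positive probability. Let $\Theta$ consist of all other positive numbers.

Fix $s\in\Theta$, values $0<t<t'$, and a small $\eta>0$. Cut $[t,t']$ into intervals $[t_\ell,t_{\ell+1}]$ of length $\delta$. Let $B$ be the event that one of the possible price vectors has $p_2\in[s,s+\eta]$.

The four corner types of $[t_\ell,t_{\ell+1}]\times[s,s+\eta]$ report identically until a vector with $p_1\in[t_\ell,t_{\ell+1}]$ or $p_2\in[s,s+\eta]$ is quoted. Let $I_\ell$ be the event that this happens and that the first such vector has $p_1\in[t_\ell,t_{\ell+1}]$. At most $2J$ of the events $I_\ell$ occur together.

Let $x^\ell$ and $y^\ell$ be the bundles of the types $(t_{\ell+1},s)$ and $(t_\ell,s+\eta)$. Each type observes $I_\ell$ before answering and can switch to the other's strategy on this event. Adding the two incentive constraints gives
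$$\eta\,\mathbb E[(x^\ell_2-y^\ell_2)\mathbf 1_{I_\ell}]\le\delta\,\mathbb E[(x^\ell_1-y^\ell_1)\mathbf 1_{I_\ell}]\le\delta\Pr(I_\ell).$$

Outside $B$, type $(t_\ell,s)$ also obtains $y^\ell$, and $x^\ell=y^\ell$ unless $I_\ell$ occurs. So outside $B$,
$$x_2(t',s)-x_2(t,s)=\sum_\ell(x^\ell_2-y^\ell_2)\mathbf 1_{I_\ell}.$$
On $B$ the two sides differ by at most $2J+1$. Therefore
$$\bar x_2(t',s)-\bar x_2(t,s)\le2J\delta/\eta+(2J+1)\Pr(B).$$
Let $\delta\to0$ and then $\eta\to0$. Since $s\in\Theta$, the right side tends to zero. Using $[s-\eta,s]$ and the type $(t_\ell,s-\eta)$ gives the opposite inequality. The argument for $\bar x_1$ is symmetric. □

**Theorem 3.** *With two goods and two bidders, an incentive compatible auction has guarantee at most $8/9$ in each of these cases: it is deterministic in any regime, it is randomized in regime (A), or it is randomized with a deadline in regime (C).*

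*Proof.* Let one bidder have unit demand, with value $2K$ for either good. Let the other be additive, with values in $\Theta$ within $2$ of $0$ or of $K$. We suppress bounded terms. By Lemma 1 or Lemma 7, the probability $\rho_g$ that she loses $g$ when her value for it is high does not depend on her other value.

At the types $(K,0)$, $(0,K)$ and $(K,K)$ we have $\mathrm{OPT}=3K$. The expected surplus is at most
$$3K-K\rho_1,\qquad3K-K\rho_2,\qquad K(2-\rho_1-\rho_2)+2K(\rho_1+\rho_2),$$
respectively. These sum to $8K$. □

### An Auction without a Deadline

For the positive result we allow producers, as Drexl and Kleiner (2015) do. Each $v_i$ is a real $M^\natural$-concave function whose effective domain lies in a translate of $\{0,1\}^G$, and the endowment $x^0$ is a sum of feasible bundles. We use two facts stated in that paper (Section 3 and Theorem 1). Such economies have competitive equilibria, and a bundle is demanded if adding, removing or exchanging one unit does not improve it. Let $U_i$ denote indirect utility and put $D=m|N|$.

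The auction combines known devices. Random perturbations isolate an optimum (Mulmuley, Vazirani and Vazirani 1987), and Paes Leme and Wong (2020) use them with cutting planes to compute equilibria. Sampling an unbiased payment goes back to Archer et al. (2003); here a random point takes the place of Drexl and Kleiner's midpoint. Rubinstein and Zhao (2021) also use random stopping to implement auctions exactly.

**Algorithm 2** Random offsets

1. Draw $r_i$ uniformly from $[0,\varepsilon/D]^G$, independently across agents. At base price $p$, agent $i$ is quoted $p+r_i$ and reports one bundle $x^i$.
2. For $\ell=1,2,4,\dots$, set $Q=[-2^\ell,2^\ell]^G$ and repeat the following $4\ell m$ times. Use the centroid $p$ of $Q$ as base price and compute $z=\sum_ix^i-x^0$. If $z=0$, go to step 3. Otherwise replace $Q$ by $\{p'\in Q:\langle z,p'-p\rangle\ge0\}$.
3. Draw $\tau$ uniformly from $[0,1]$ and collect reports $y^i$ at base price $\tau p$.
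4. Agent $i$ receives $x^i$ and pays $\langle r_i,x^i\rangle+\sum_{j\ne i}\langle p,y^j-x^j\rangle$.

**Theorem 4.** *In these economies, for $0<\varepsilon\le1$, every profile of sincere strategies is an ex post equilibrium of Algorithm 2 in expected payoffs. It ends the auction almost surely and loses at most $\varepsilon$. If $|v_i|\le V$ on all effective domains and $V\ge1$, the expected number of rounds is $O(m\log(2DV/\varepsilon))$.*

*Proof.* Put $\tilde v_i(x)=v_i(x)-\langle r_i,x\rangle$. Let $(x^{i*})$ be efficient for $\tilde v$, and let $\Delta$ be its advantage over the next best allocation, with $\Delta=\infty$ if there is none. If $\Delta\le\eta$, then for some pair $(i,g)$ the best allocations with the two possible values of $x^i_g$ are within $\eta$ of each other. Given the other offsets, this confines $r_{ig}$ to an interval of length $2\eta$. Hence
$$\Pr(\Delta\le\eta)\le2\eta D^2/\varepsilon.\tag{3}$$

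Let $\gamma=\min\{\Delta,\varepsilon\}/D$. Raise $r_{ig}$ by $\gamma$ where $x^{i*}_g$ is at the upper end of its unit range, and lower it by $\gamma$ elsewhere. The allocation stays efficient, so an equilibrium price $p^\circ$ of the shifted economy supports it. The supporting prices solve a system of difference constraints on $G$ and a zero coordinate, with constants bounded by $2V+4\varepsilon$. A shortest-path solution has $\|p^\circ\|_\infty\le m(2V+4\varepsilon)$.

With the original offsets, $x^{i*}$ beats any bundle $x$ at base price $p^\circ$ by at least $\gamma\|x-x^{i*}\|_1$. So every $p'$ with $\|p'-p^\circ\|_\infty\le\gamma$ is an equilibrium price for $\tilde v$. By the law of demand, no cut removes such a price.

A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum 1960), and $(1-1/e)^4<1/4$. Stage $\ell$ must therefore reach $z=0$ once $2^\ell\ge\max\{\|p^\circ\|_\infty+\gamma,\,1/\gamma\}$. With (3), this proves termination and the bound on the expected number of rounds. The final allocation is an equilibrium allocation for $\tilde v$. It is thus efficient for $\tilde v$, and within $\varepsilon$ of efficient for $v$.

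Now let all agents but $i$ be sincere, and suppose step 3 is reached. Integrating demand along the segment gives $\mathbb E_\tau\langle p,y^j\rangle=U_j(r_j)-U_j(p+r_j)$ for $j\ne i$. Also $U_j(p+r_j)=\tilde v_j(x^j)-\langle p,x^j\rangle$. So the payoff of $i$, averaged over $\tau$, is
$$\sum_{j\in N}\tilde v_j(x^j)-\sum_{j\ne i}U_j(r_j).$$
She cannot affect the second sum, and sincere bidding almost surely maximizes the first. □

## 6 Applications

### Rounding an Exact Auction

A natural way to use an auction designed for integer valuations is to run it on a fine grid and accept a small error. The next statement shows that no payment rule restores exact incentives afterwards.

**Corollary 1.** *Suppose a deterministic auction for two goods and two bidders ends under sincere bidding for all real gross substitutes valuations and loses at most a bounded amount. Then no choice of payments makes sincere bidding an ex post equilibrium.*

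*Proof.* Its guarantee is $1$, which Theorem 3 excludes. □

### Trading Networks

With producers, no positive fraction of the surplus need survive. Consider a network in the sense of Hatfield et al. (2013) with two agents and two trades. Agent 1 can buy an output from agent 2 and sell her an input. Her valuation is $\theta_1x_1+\theta_2x_2$ on $\{0,1\}\times\{-1,0\}$, where $\theta_1\ge0$ is her value and $\theta_2\ge0$ her cost. Agent 2 converts the input into the output: her valuation is zero on $\{(0,0),(-1,1)\}$ and $-\infty$ elsewhere. Both valuations are $M^\natural$-concave, and the gain from trade is $\theta_1-\theta_2$.

**Corollary 2.** *In this network, take an incentive compatible auction with feasible outcomes, of any kind listed in Theorem 3. On the types $\Theta^2$ and strategies given by Lemma 1 or Lemma 7, the probability of trade is constant. Algorithm 2, in contrast, loses at most $\varepsilon$.*

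*Proof.* The proofs of the two lemmas apply to linear valuations on any translate of the unit square. So $\bar x_1$ depends only on $\theta_1$, and $\bar x_2$ only on $\theta_2$. Feasibility requires $\bar x_1=-\bar x_2$, so both are constant. The last statement is Theorem 4. □

## 7 Discussion

For deterministic auctions with singleton reports and unrestricted tie-breaking, the step from half-integer to integer prices lowers the best guarantee from $1$ to $m^{-1+o(1)}$. The assumption of integer valuations is equally important: with real valuations, no choice of prices avoids the same loss.

These statements concern exact equilibria in which bidders report demand at quoted linear prices. They do not cover approximate equilibria, continuous clocks, or bids that name a price at which demand changes. Theorem 2 is also asymptotic, since the constant in our proof is large.

Two questions remain open. One is the logarithmic gap in Theorem 2. The other is whether randomized auctions with integer prices, or with a deadline, have a guarantee that stays bounded away from zero as the numbers of goods and bidders grow.
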